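# Learning smooth probability functions from Bernoulli tests with logistic Gaussian processes: uniform guarantees at every smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the exact posterior of the Logistic Gaussian Process (LGP) with a Matérn prior, given Bernoulli tests of an unknown probability function. We prove that it converges at the minimax rate, both point-wise and in supremum norm, for every smoothness and in every dimension. We also prove a Bernstein–von Mises theorem in supremum norm: the posterior can be coupled with its Laplace approximation up to the *square* of the estimation error. Consequently, undersmoothed credible intervals and simultaneous credible bands are asymptotically valid confidence sets. The results allow contextual features that destroy log-concavity, and they hold when the effective number of parameters is any power of the sample size below one.

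## 1. Introduction

The standard Bayesian way to learn a probability function from binary outcomes is to place a Gaussian process prior on its logit. Users of this LGP model read off a success probability and an error bar at particular points, usually from a Laplace approximation (Williams & Barber, 1998). The general theory justifies less. It controls the error of the exact posterior *averaged over the space* (van der Vaart & van Zanten, 2008).

The lack of guarantees for LGP, along with its cost, led Rolland et al. (2019) to design the Smooth Beta Process (SBP). For Lipschitz functions on $[0,1]^d$ and $t$ tests, SBP has squared error $\mathcal O(t^{-2/(d+2)})$ at every point, including when known contexts distort the tests. Its update is not Bayesian. Their experiments suggest that LGP has the same rate.

We prove that it does, as one case of a description of the whole posterior. Up to a uniform error much smaller than its own spread, the LGP posterior is an explicit Gaussian process. Rates, the accuracy of the Laplace approximation and the validity of error bars all follow.

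### 1.1 Basic model and the challenge

Let $\mathcal X$ be the unit torus or the cube $[0,1]^d$. We observe $\mathcal S=\{(x_i,s_i)\}_{i\le t}$, with independent $s_i\sim\mathrm{Bernoulli}(\pi(x_i))$. Write $\pi=\sigma(f_0)$, where $\sigma(y)=1/(1+e^{-y})$.

The prior on $f$ is the centered Matérn field with covariance
$$\tau^2(1-\Delta)^{-\kappa},\qquad \kappa=\alpha+d/2,\quad\alpha>0.$$
On the cube, $\Delta$ has Neumann boundary conditions, as in Lindgren et al. (2011). We denote the posterior by $\Pi$ and its mean by $\hat f$, and put $\tilde\pi(\cdot|\mathcal S)=\sigma(f)$ for $f\sim\Pi$.

**Assumption 1.** The Hölder norm $\|f_0\|_{C^\beta}$ is at most $M$, for some $0<\beta<2\kappa$.

The case $\beta=1$ is Lipschitz continuity. On the cube, the norm is that of the even periodic extension, which imposes no boundary condition when $\beta\le1$.

**Assumption 2.** Every cube in $\mathcal X$ with volume $V$ and side at least $t^{-1/d}\log^2t$ contains between $tV/M$ and $MtV$ test points.

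We treat the points as fixed. Independent points with a density bounded above and below satisfy Assumption 2, for a suitable $M$, with probability $1-\mathcal O(t^{-2})$.

The prior scale determines a bandwidth $h$ through $t\tau^2h^{2\kappa}=1$. Set
$$N=th^d,\qquad \varepsilon=h^\beta+\sqrt{\frac{\log t}{N}}.$$
We fix an arbitrarily small $a>0$ and allow every $h$ in $\mathcal H=\{h: h\le t^{-a},\ N\ge t^a\}$. Throughout, $t$ is sufficiently large, and the constants $c,C>0$ depend only on $(d,\alpha,\beta,M,a)$.

The difficulty is to exclude local errors. A spurious bump of height one and width $h$ lowers the log-posterior by about $N$. The usual global estimate of the log-normalizing constant is accurate only to about $h^{-d}$, the effective number of parameters. At the optimal bandwidth, the first quantity ceases to dominate the second when $\beta\le d/2$. This range contains Lipschitz functions in every dimension $d\ge2$.

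**Dynamic setting.** More generally, let
$$\Pr(s_i=1)=\Gamma_i(\pi(x_i)),$$
where the context maps $\Gamma_i:[0,1]\to[0,1]$ are known.

**Assumption 3.** For every $i$, $\|\Gamma_i\|_{C^3}\le M$ and $|\Gamma_i'|\ge1/M$.

This includes the contexts $A_i\pi+B_i$ of Rolland et al. with $|A_i|\ge1/M$. It also includes the polynomial contexts that they proposed as future work, when their slope stays away from zero. Contexts add a second difficulty, since the posterior need not be log-concave.

### 1.2 Our contributions

1. We obtain **minimax point-wise and supremum-norm rates** for the exact LGP posterior, with no relation required between smoothness and dimension.
2. We prove a **uniform Gaussian approximation with error $\mathcal O(\varepsilon^2)$**. It applies to the Laplace approximation, and to a single Newton step from a pilot estimate.
3. We establish **frequentist coverage** of undersmoothed credible intervals and bands, without inflating them.

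All three results hold in the dynamic setting.

**Roadmap.** Section 2 reviews earlier work. Section 3 states the rates without contexts, and Section 4 gives the general results. All proofs are in Appendix A.

## 2. Related Work

**Convergence of GP posteriors.** Ghosal & Roy (2006) proved consistency for GP binary regression, and van der Vaart & van Zanten (2008) obtained rates in integrated loss. With Gaussian noise the posterior is explicit, and point-wise or uniform guarantees are available (Sniekers & van der Vaart, 2015; Yoo & Ghosal, 2016; Yang et al., 2017).

**Uniform guarantees without conjugacy.** The testing approach of Giné & Nickl (2011) loses a polynomial factor in supremum norm. The closest sharp results are those of Castillo (2014), Castillo & Nickl (2014) and Naulet (2022). They use wavelet or histogram priors in white noise and density estimation, and their density results require smoothness above a threshold. To our knowledge, optimal uniform rates and valid credible bands for Matérn classification at arbitrary smoothness were not known, even without contexts.

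**Gaussian approximations.** Shang & Cheng (2018) approximate nonparametric posteriors in total variation, for sufficiently smooth functions of one variable. With $p$ parameters, total variation guarantees generally require at least $p^2\ll t$ (Spokoiny, 2023; Katsevich, 2023). For $p=h^{-d}$ at the optimal bandwidth, this again means $\beta>d/2$. Asymptotic equivalence with white noise can fail at the same threshold (Brown & Zhang, 1998). Sáenz & Sur (2026) describe finite-dimensional posterior marginals in a different regime, where the number of covariates is proportional to $t$.

**Techniques.** Replacing a likelihood by a convex surrogate follows Nickl & Wang (2024), who justify the replacement through global contraction and high smoothness. We instead sum over sets of bad cells, in the manner of Peierls (1936). We also use Hargé's (2004) inequality, the weighted conjugation of Combes & Thomas (1973), a Calderón–Zygmund decomposition (Stein, 1970), and a standard coupling of Langevin diffusions. The main new step bounds the effect on the evidence of deleting the tests in an *arbitrary* set of cells.

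## 3. Inference for the static setting

We first take $\Gamma_i(\pi)=\pi$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $h\in\mathcal H$,*
$$\sup_{x}\ \mathbb E_{\mathcal S}\,\mathbb E\big(\tilde\pi(x|\mathcal S)-\pi(x)\big)^2\le C\Big(h^{2\beta}+\frac1{th^d}\Big),$$
$$\mathbb E_{\mathcal S}\,\mathbb E\ \sup_x\big(\tilde\pi(x|\mathcal S)-\pi(x)\big)^2\le C\Big(h^{2\beta}+\frac{\log t}{th^d}\Big).$$
*The inner expectations are taken under the exact LGP posterior.*

**Remark 1.** With $\alpha=\beta$ and $\tau=1$, the first bound is $\mathcal O(t^{-2\beta/(2\beta+d)})$. For $\beta=1$ this is the rate of SBP, in the same loss. Here it is attained by Bayes' rule with a prior that does not depend on $t$.

**Remark 2.** With $h=(\log t/t)^{1/(2\beta+d)}$, the second bound is $\mathcal O((\log t/t)^{2\beta/(2\beta+d)})$. These are the classical minimax rates, including the logarithm (Stone, 1980; 1982).

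## 4. Inference for the dynamic setting

### 4.1 Approximating the posterior by a Gaussian process

For a function $\check f$, we define a Gaussian law $G[\check f]$ as follows.

> **Algorithm 1: One-step LGP**
>
> **Input:** tests $\mathcal S$, contexts $\Gamma_i$, pilot function $\check f$.
>
> **Output:** Gaussian law $G[\check f]$.
>
> 1. Expand each log-likelihood term to second order in $f(x_i)$ around $\check f(x_i)$.
> 2. Multiply the prior by the exponential of the sum of these quadratics, and normalize.

When $\check f$ is the posterior mode, this is the Laplace approximation. As usual, the mode minimizes the negative log-likelihood plus half the squared Cameron–Martin norm. We compare laws through
$$\mathcal W(P,P')=\inf\big(\mathbb E\|f-g\|_\infty^2\big)^{1/2},$$
where the infimum is over couplings of $f\sim P$ and $g\sim P'$.

**Theorem 2.** *Under Assumptions 1–3, there is a constant $\delta>0$ such that, with probability at least $1-t^{-2}$, the following hold simultaneously for all $h\in\mathcal H$.*

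*(a) The posterior is within $e^{-cN}$ of a log-concave measure in total variation.*

*(b) $\|\hat f-f_0\|_\infty\le C\varepsilon$ and $\mathbb E_\Pi\|f-\hat f\|_\infty^2\le C\log t/N$.*

*(c) For every $\check f$ with $\|\check f-f_0\|_\infty\le\delta$, the law $G[\check f]$ is well defined and*
$$\mathcal W\big(\Pi,G[\check f]\big)\le C\big(\varepsilon^2+\|\check f-f_0\|_\infty^2\big).$$

*(d) The posterior mode is unique and lies within $C\varepsilon$ of $f_0$ in supremum norm. Hence the Laplace approximation is within $C\varepsilon^2$ of $\Pi$ in $\mathcal W$.*

**Remark 3.** At the bandwidths of Remarks 1 and 2, the posterior standard deviation at a point is of order $N^{-1/2}$. The approximation error over the whole space is $\mathcal O(\log t/N)$. The effective dimension $h^{-d}$ may be as large as $t^{1-a}$.

**Remark 4.** The pilot may depend on the data. In the static Lipschitz case, the logit of the SBP mean with radius $h$ has uniform error $\mathcal O(\varepsilon)$ with high probability, by Hoeffding's inequality and a union bound. One Newton step from SBP therefore recovers the LGP posterior up to $\mathcal O(\varepsilon^2)$.

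### 4.2 Convergence with contexts and unknown smoothness

Theorem 2 also applies when $h$ is selected from the data. Let $\hat f_h$ be the posterior mean at bandwidth $h$, and put $e(h)=\sqrt{\log t/(th^d)}$. Following Lepski (1991), let $\hat h$ be the largest dyadic $h\in\mathcal H$ such that
$$\|\hat f_h-\hat f_{h'}\|_\infty\le C_*e(h')\qquad\text{for all dyadic }h'\le h\text{ in }\mathcal H.$$

**Corollary 1.** *Theorem 1 remains true under Assumptions 1–3. Moreover, fix a compact interval in $(0,2\kappa)$, and take $a$ small enough and $C_*$ large enough. For every $\beta$ in that interval, with probability at least $1-t^{-2}$, the posterior at bandwidth $\hat h$ satisfies*
$$\mathbb E_\Pi\|f-f_0\|_\infty^2\le C(\log t/t)^{2\beta/(2\beta+d)}.$$

### 4.3 Credible intervals and bands

For a nonempty closed set $\mathcal Y\subset\mathcal X$, write $\|\cdot\|_{\mathcal Y}$ for the supremum norm on $\mathcal Y$. Fix $\gamma\in(0,1)$, and let $\hat R$ be the posterior $(1-\gamma)$-quantile of $\|f-\hat f\|_{\mathcal Y}$.

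**Theorem 3.** *Under Assumptions 1–3, let $h\in\mathcal H$ be deterministic with $h^\beta\sqrt{N\log t}\to0$. Then*
$$\Pr\Big(\sigma(\hat f(x)-\hat R)\le\pi(x)\le\sigma(\hat f(x)+\hat R)\ \text{ for all }x\in\mathcal Y\Big)\ge1-\gamma-o(1),$$
*uniformly in $\pi$, the design, the contexts and $\mathcal Y$. With probability at least $1-t^{-2}$, we also have $\hat R\le C\sqrt{\log t/(\gamma N)}$.*

**Remark 5.** A single point gives a credible interval, and $\mathcal Y=\mathcal X$ gives a simultaneous band. The condition on $h$ holds for any fixed prior with $\alpha<\beta$.

## 5. Conclusions

We showed that the exact LGP posterior has the point-wise rate of the Smooth Beta Process, the optimal uniform rate, and valid credible bands under undersmoothing. The Laplace approximation tracks it uniformly, including for rough functions and for contexts that break log-concavity.

**Discussion and future work.** Our assumptions keep $\pi$ away from $0$ and $1$, which the analysis of SBP does not require. We use periodic or Neumann priors, and do not treat the stationary Matérn kernel restricted to a cube. Designs with large gaps and adaptively chosen tests also remain open.

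## A. Proofs

We work on the torus, and treat the cube in Section A.7.

### A.1 Notation and standard facts

Dilate space by $1/h$, and put
$$\Lambda=(h^2-\Delta)^{\kappa/2},\qquad J=(1-\Delta)^{-\kappa/2},\qquad \mathcal E(y,z)=\langle\Lambda y,\Lambda z\rangle,\qquad\mathcal E(z)=\mathcal E(z,z).$$
The prior now has covariance $N^{-1}\Lambda^{-2}$. Equivalently, its precision is the form $N\mathcal E$ on the Sobolev space $H^\kappa$.

**Losses.** Write $v_i=f(x_i)-f_0(x_i)$. Let $\ell_i(v_i)$ be the negative log-likelihood ratio of test $i$ against the truth, so that $\ell_i(0)=0$. Define
$$\xi_i=-\ell_i'(0),\qquad I_i=\mathbb E\xi_i^2=\mathbb E\ell_i''(0),\qquad\zeta_i=\ell_i''(0)-I_i.$$
The variables $\xi_i$ and $\zeta_i$ are centered and bounded. Assumption 3 gives $\min(\Gamma_i(p),1-\Gamma_i(p))\ge\min(p,1-p)/M$. Hence $|\ell_i'|\le C$ and $\ell_i\ge-C$ on $\mathbb R$, the first three derivatives of $\ell_i$ are bounded on $[-1,1]$, and $I_i\ge2\iota$ for a constant $\iota>0$.

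Fix $\delta\in(0,1]$ such that $|\ell_i''(v)-\ell_i''(0)|\le\iota$ for $|v|\le\delta$. Let $\tilde\ell_i$ be the $C^2$ function that equals $\ell_i$ on $[-\delta,\delta]$ and is quadratic on either side. Then $\tilde\ell_i''$ is Lipschitz and $\tilde\ell_i''\ge\iota+\zeta_i$. Fix a constant $\bar w$ bounding $|\tilde\ell_i''|$, $I_i$ and $\iota+|\zeta_i|$.

**Cells.** Partition the torus into dyadic cells $D$ of side $r\in(r_0/2,r_0]$, and put $n=Nr^d$. There are at most $t$ cells, each containing between $n/M$ and $Mn$ tests. We write $i\in D$ when $x_i\in D$, and likewise for a set $\mathcal B$ of cells. The small constant $r_0$ is chosen in Lemma 2. Constants $c_j,C_j$ with a numerical subscript do not depend on it.

Let $\|z\|_D$ be the supremum norm on $D$, and $[z]_D$ the Sobolev–Slobodeckij seminorm of order $\kappa$. Let $\rho_D(z)$ be the distance in $\|\cdot\|_D$ from $z$ to the polynomials of degree less than $\kappa$. All polynomials below have such degree.

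**(F1)** Sobolev embedding and polynomial approximation (Dupont & Scott, 1980) give
$$\sum_D[z]_D^2\le C_0\mathcal E(z),\qquad\rho_D(z)\le C_0r^\alpha[z]_D.$$
The space $H^\kappa(D)$ is an algebra, and its norm is equivalent to $\|z\|_D+[z]_D$.

**(F2)** A polynomial $P$ satisfies $|P(x_i)|\ge\|P\|_D/2$ at no fewer than $c_0n$ tests in $D$. Indeed, by Markov's inequality for polynomials this holds on a subcube of side proportional to $r$, and Assumption 2 applies.

**(F3)** There is a function $f^\circ$ such that
$$\|f^\circ-f_0\|_\infty+\|\Lambda^2f^\circ\|_\infty\le Ch^\beta,\qquad\|\Lambda f^\circ\|_\infty\le Ch^{\beta/2}.$$
The Littlewood–Paley block of $f_0$ at frequency $h2^j$ has supremum norm at most $C2^{-j\beta}$, and $\Lambda$ multiplies this bound by at most $C(h2^j)^\kappa$. Take $f^\circ$ to be the sum of the blocks with $h2^j\le1$, and use $\beta<2\kappa$.

**(F4)** A centered Gaussian field $z$ with covariance at most $CN^{-1}J^2$ satisfies
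$$\mathbb Ee^{cN\|z\|_D^2}\le2,\qquad\mathbb Ee^{cN\|z\|_\infty^2}\le2t,$$
by Dudley's bound and Gaussian concentration. Under the prior, $\mathbb E\|f\|_\infty^4\le t^C$ and
$$\mathbb E\rho_D(f)^2\le C/N.\tag{1}$$
To prove (1), split $f$ into independent fields with covariances $N^{-1}(\Lambda^2+1)^{-1}$ and $N^{-1}\Lambda^{-2}(\Lambda^2+1)^{-1}$. The preceding bound applies to the first. The second has expected energy $N^{-1}\operatorname{tr}(\Lambda^2+1)^{-1}\le Ch^{-d}/N$, so stationarity and (F1) apply.

**(F5)** If $P$ has a log-concave density with respect to a centered Gaussian law $\mu$, then for every convex $\Psi$,
$$\mathbb E_P\Psi(f-\mathbb E_Pf)\le\mathbb E_\mu\Psi(z).$$
This is the theorem of Hargé (2004). Our densities depend only on the values at the test points, so its finite-dimensional form suffices.

### A.2 An event of high probability

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-t^{-2}$ on which, for all $h\in\mathcal H$ and all cells $D$,*
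$$\Big|\frac1N\sum_{i\in D}\xi_iz(x_i)\Big|+\Big|\frac1N\sum_{i\in D}\zeta_iz(x_i)\Big|\le C\varepsilon\|z\|_{H^\kappa(D)}\quad\text{for all }z,\tag{2}$$
$$\sum_{i\in D}\ell_i(v_i)\ge c_1n-C_1n\rho_D(f)^2\quad\text{whenever }\|f-f_0\|_D>\delta.\tag{3}$$

*Proof.* In the original coordinates, only $\mathcal O(t)$ cells occur as $h$ varies. For a given cell, the corresponding Sobolev norms are uniformly equivalent.

Each functional in (2) is a sum of $\mathcal O(N)$ independent centered vectors of norm $\mathcal O(1/N)$ in the Hilbert space $H^\kappa(D)^*$. Its expected norm is $\mathcal O(N^{-1/2})$. McDiarmid's inequality and a union bound give (2).

For fixed numbers $y_i$, the Bernoulli Hellinger affinity gives
$$\mathbb E\exp\Big(-\frac12\sum_{i\in D}\ell_i(y_i-f_0(x_i))\Big)\le\exp\Big(-\frac1{2M^2}\sum_{i\in D}(\sigma(y_i)-\pi(x_i))^2\Big).$$
Given a polynomial $P$, round each $P(x_i)$ to the nearest point of $t^{-1}\mathbb Z\cap[-\log t,\log t]$. This increases each loss by at most $C/t$. Inside the interval, this holds because the loss is Lipschitz. Beyond an endpoint, the likelihood either decreases, or is bounded below and increases by $\mathcal O(1/t)$.

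The rounded vector is determined by the position of $P$ relative to at most $t^3$ hyperplanes in a space of fixed dimension. There are thus at most $t^C$ such vectors. By Markov's inequality and a union bound, with the required probability,
$$\sum_{i\in D}\ell_i(P(x_i)-f_0(x_i))\ge M^{-2}\sum_{i\in D}(\sigma(P(x_i))-\pi(x_i))^2-C\log t$$
for all $D$ and $P$.

Suppose that $\|f-f_0\|_D>\delta$ and $\rho_D(f)\le c_2$, where $c_2$ is a small constant. Let $P$ best approximate $f$ on $D$. The oscillation of $f_0$ on $D$ is $o(1)$, so (F2) gives $|P(x_i)-f_0(x_i)|\ge\delta/3$ at $c_0n$ tests. The right side of the last display is then at least $2c_1n$, for some $c_1$ not depending on $c_2$. Replacing $P$ by $f$ costs at most $c_1n$ if $c_2$ is small enough.

If instead $\rho_D(f)>c_2$, then (3) follows for large $C_1$, because the losses are bounded below. ∎

From now on we work on $\Omega$, except when taking probabilities over the data.

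### A.3 Estimates for the linearized problem

Call weights $w_i$ *admissible* if $|w_i|\le\bar w$ and, in each cell, either all $w_i\ge\iota$ or all $w_i\ge\iota+\zeta_i$. For a set $\mathcal B$ of cells, define
$$Q^w_{\mathcal B}(z)=\mathcal E(z)+\frac1N\sum_{i\notin\mathcal B}w_iz(x_i)^2,\qquad Q^w=Q^w_\emptyset.$$
We write $Q_{\mathcal B}$ when $w_i=\iota+\zeta_i$.

**Lemma 2.** *If $r_0$ is small enough, then for all admissible weights and all $\mathcal B$,*
$$Q^w_{\mathcal B}(z)\ge\tfrac12\mathcal E(z)+c\sum_{D\notin\mathcal B}\|z\|_D^2,\qquad C_1n\sum_D\rho_D(z)^2\le\frac N{32}Q^w_{\mathcal B}(z).\tag{4}$$

*Proof.* By (F2) and (F1),
$$\frac\iota N\sum_{i\in D}z(x_i)^2\ge c_3r^d\|z\|_D^2-C_3r^{2\kappa}[z]_D^2.$$
Applying (2) to $z^2$ bounds the contribution of the $\zeta_i$ by $C\varepsilon(\|z\|_D+[z]_D)^2$. Sum over $D\notin\mathcal B$, choose $r_0$ small, and use $\varepsilon\to0$. This proves the first inequality. The second follows from $n\sum_D\rho_D(z)^2\le C_0^3r^{2\kappa}N\mathcal E(z)$, after decreasing $r_0$. ∎

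In particular, $Q^w$ is uniformly equivalent to the squared $H^\kappa$ norm. The next lemma gives a cell-by-cell version of its invertibility.

**Lemma 3.** *Let $w$ be admissible, and let $F=\sum_DF_D$, where each $F_D$ has norm at most one in $H^\kappa(D)^*$. The solution of $Q^w(u,\cdot)=F$ satisfies*
$$\max_D\big(\|u\|_{H^\kappa(D)}+\|\Lambda u\|_{L_2(D)}\big)\le C.$$

*Proof.* Write $u=Jg$, and identify $J$ with its convolution kernel. The equation becomes $Tg=JF$, where
$$T=(\Lambda J)^2+\frac1N\sum_iw_i\,J(\cdot-x_i)\otimes J(\cdot-x_i).$$
By Lemma 2, $T\succeq c$ on $L_2$.

The Bessel kernel $J$ is square integrable because $\kappa>d/2$. Away from the origin, it is smooth and decays exponentially with all its derivatives. Thus
$$\|Jg\|_{H^\kappa(D)}\le C\sum_{D'}e^{-\operatorname{dist}(D,D')/2}\|g\|_{L_2(D')}.\tag{5}$$
By duality, $\max_D\|JF\|_{L_2(D)}\le C$.

For $k=1,2$, we use the binomial expansion of Stein (1970, Chapter V):
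$$(\Lambda J)^k=\sum_{j\ge0}\binom{k\kappa/2}{j}(h^2-1)^j(1-\Delta)^{-j}.$$
The coefficients are $\mathcal O(j^{-1-k\kappa/2})$. The operator $(1-\Delta)^{-j}$ is convolution with the law of a sum of $j$ independent centered vectors with exponential tails, whose $\kappa$-th moment is $\mathcal O(j^{\kappa/2})$. Hence $\Lambda J$ is convolution with a signed measure of bounded total variation. The measure for $(\Lambda J)^2$ also has a bounded absolute moment of order $\kappa$.

Fix a point $x_0$ and $\eta\in(0,1)$. Put $\omega(x)=(1+\eta|x-x_0|)^{-\kappa}$, using the torus distance. Since $\kappa>1/2$,
$$|\omega(x)/\omega(y)-1|\le C\sqrt\eta\,(1+|x-y|)^\kappa.$$
We claim that $\|\omega T\omega^{-1}-T\|\le C\sqrt\eta$. For the first term of $T$, this follows from the moment bound. For the second, the kernel of the difference is dominated by
$$\frac{C\sqrt\eta}N\sum_i\bar J(x-x_i)\bar J(y-x_i),\qquad\bar J(x)=(1+|x|)^\kappa J(x).$$
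The quantity $\|\bar J*|g|\|_D$ is bounded by the right side of (5), and each cell has $\mathcal O(N)$ tests. This proves the claim.

For a small constant $\eta$, the operator $\omega T\omega^{-1}$ therefore has a bounded inverse. As $2\kappa>d$, we obtain $\|\omega g\|_2\le C\|\omega JF\|_2\le C$. Varying $x_0$ gives $\max_D\|g\|_{L_2(D)}\le C$. Now apply (5) and $\Lambda u=(\Lambda J)g$. ∎

Call $m\in H^\kappa$ a *fit* if, for some admissible weights and all $z$,
$$N\mathcal E(m,z)=-\sum_i\phi_iz(x_i),\qquad\text{where }\ \phi_i=-\xi_i+w_i(m-f^\circ)(x_i)+\mathcal O(\varepsilon).\tag{6}$$
The second part of the next lemma controls what happens to a fit when the tests in $\mathcal B$ are removed.

**Lemma 4.** *Every fit satisfies $\max_D\|m-f^\circ\|_{H^\kappa(D)}\le C\varepsilon$, and hence $\|m-f_0\|_\infty\le C\varepsilon$. Moreover, for every $\mathcal B$ and $z\in H^\kappa$,*
$$\Big(\frac1N\sum_{i\in\mathcal B}\phi_iz(x_i)\Big)^2\le C\varepsilon\log t\;|\mathcal B|\;Q_{\mathcal B}(z).\tag{7}$$

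*Proof.* The function $u=m-f^\circ$ satisfies
$$Q^w(u,z)=-\langle\Lambda^2f^\circ,z\rangle+\frac1N\sum_i(\xi_i+\mathcal O(\varepsilon))z(x_i).$$
The first assertion follows from (F3), (2) and Lemma 3. They also give
$$\max_D\|\Lambda m\|_{L_2(D)}\le C\sqrt\varepsilon,\qquad\phi_i=-\xi_i+\mathcal O(\varepsilon).\tag{8}$$

We will construct a smooth function $\chi$ that equals one on $\mathcal B$, has bounded derivatives, and is supported on at most $C|\mathcal B|$ cells. By (6),
$$\frac1N\sum_{i\in\mathcal B}\phi_iz(x_i)=-\mathcal E(m,\chi z)-\frac1N\sum_{i\notin\mathcal B}\phi_i(\chi z)(x_i).$$
By (2), (8) and (4), the last term is at most $C\varepsilon\sqrt{|\mathcal B|Q_{\mathcal B}(z)}$ in absolute value. It remains to bound $\mathcal E(m,\chi z)$.

If $\mathcal B$ contains at least a fraction $32^{-d}$ of the cells, take $\chi=1$. Then $\mathcal E(m)\le C\varepsilon|\mathcal B|$ by (8), and Cauchy–Schwarz suffices.

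Otherwise, consider the maximal dyadic cubes $U$ with more than half of their cells in $\mathcal B$. They cover $\mathcal B$. Their sides satisfy $b_U\le1/(16h)$ and $\sum_Ub_U^d\le C|\mathcal B|$. The concentric cube $3U$ contains the parent of $U$, so a fixed fraction of its volume lies outside $\mathcal B$.

Let $\chi_U$ be a rescaled bump with values in $[0,1]$, equal to one on $U$ and supported in $2U$. Order the cubes by decreasing size, and set
$$\theta_U=\chi_U\prod_{U'\text{ before }U}(1-\chi_{U'}),\qquad\chi=\sum_U\theta_U=1-\prod_U(1-\chi_U).$$
At each point, only $\mathcal O(1)$ bumps of each size are active. Leibniz's rule and a geometric sum therefore give $|\nabla^j\theta_U|\le Cb_U^{-j}$ for $j\le\lceil\kappa\rceil$. Thus $\chi$ has the required properties.

Fix $U$, and put $b=b_U$ and $y=\theta_Uz$. Away from the origin, the kernel of $\Lambda$ is $\mathcal O(|x|^{-d-\kappa})$. This is uniform in $h$, by scaling the corresponding bound for $(1-\Delta)^{\kappa/2}$. Use this bound outside $3U$ and Cauchy–Schwarz inside:
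$$\sum_D\|\Lambda y\|_{L_2(D)}\le Cb^{d/2}\big(\|\Lambda y\|_2+b^{-\kappa}\|y\|_2\big)\le Cb^{d/2}\big([z]_{3U}+b^{-\kappa}\|z\|_{L_2(3U)}\big).$$
The second step uses $h\le1/b$ and the Sobolev product rule, after rescaling $3U$ to unit size.

Choose a polynomial $P$ with $\|z-P\|_{L_2(3U)}\le Cb^\kappa[z]_{3U}$. The $L_2$ norm of a polynomial on a cube is controlled by its norm on any subset occupying a fixed fraction of the volume (Remez's inequality). Therefore
$$b^{-\kappa}\|z\|_{L_2(3U)}\le C\big([z]_{3U}+\|z\|_{L_2(3U\setminus\mathcal B)}\big).$$
Together with (8), this gives
$$|\mathcal E(m,\theta_Uz)|\le C\sqrt\varepsilon\,b_U^{d/2}\big([z]_{3U}+\|z\|_{L_2(3U\setminus\mathcal B)}\big).$$
There are $\mathcal O(\log t)$ sizes, so the cubes $3U$ overlap at most $C\log t$ times. Summing over $U$ with Cauchy–Schwarz and using (4) proves (7). ∎

### A.4 Proof of the Gaussian approximation (Theorem 2)

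We first record a coupling bound.

**Lemma 5.** *Let $G$ be a Gaussian law on continuous functions with covariance function $\Sigma$. Let $P\propto e^{-\sum_iV_i(f(x_i))}G$ be a probability measure, where $V_i\in C^2$ and $V_i'$ grows at most linearly. For $p\ge1$, there is a coupling of $f\sim P$ and $g\sim G$ such that*
$$\mathbb E\|f-g\|_\infty^p\le\mathbb E_P\Big\|\sum_i\Sigma(\cdot,x_i)V_i'(f(x_i))\Big\|_\infty^p.$$

*Proof.* We may assume that the right side is finite. A draw from $G$ is its mean, plus $\sum_{j\le k}X_je_j$, plus an independent field vanishing at the tests. Here $X$ is standard Gaussian and the functions $e_j$ are linearly independent. Under $P$, only the law of $X$ changes. Its density is proportional to $e^{-|X|^2/2-V(X)}$, where $V=\sum_iV_i(f(x_i))$.

Run the stationary diffusion $dX_u=-(X_u+\nabla V(X_u))\,du+\sqrt2\,dW_u$. Then
$$X_0=\sqrt2\int_{-\infty}^0e^u\,dW_u-\int_{-\infty}^0e^u\nabla V(X_u)\,du.$$
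The first term is standard Gaussian, and we use it to build $g$. Since $\sum_je_j\partial_jV=\sum_i\Sigma(\cdot,x_i)V_i'(f(x_i))$, Jensen's inequality and stationarity give the bound. ∎

**Step 1: log-concave comparison measures.** Put $q_i(v)=-\xi_iv+\bar wv^2/2$, so that $q_i\ge\tilde\ell_i$. For a set $\mathcal B$ of cells, let $L_i=q_i$ on $\mathcal B$ and $L_i=\tilde\ell_i$ elsewhere. Let $\Pi_{\mathcal B}$ be the prior reweighted by $e^{-\sum_iL_i(v_i)}$, with normalizing constant $Z_{\mathcal B}$ and mean $m_{\mathcal B}$. Then $Z_{\mathcal B}\le Z_\emptyset$.

Let $\mu_{\mathcal B}$ be the centered Gaussian law with precision
$$NQ_{\mathcal B}(z)+\bar w\sum_{i\in\mathcal B}z(x_i)^2.$$
By Lemma 2, it is well defined and has covariance at most $CN^{-1}J^2$. The density of $\Pi_{\mathcal B}$ with respect to $\mu_{\mathcal B}$ is log-concave. Hence (F4) and (F5) give
$$\mathbb E_{\Pi_{\mathcal B}}\exp\big(cN\|f-m_{\mathcal B}\|_\infty^2\big)\le2t.\tag{9}$$

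Gaussian integration by parts gives the first identity in (6), with $\phi_i=\mathbb E_{\Pi_{\mathcal B}}L_i'(v_i)$. By (9) and (F3),
$$\phi_i=L_i'\big((m_{\mathcal B}-f^\circ)(x_i)\big)+\mathcal O(\varepsilon).$$
The mean value theorem now shows that $m_{\mathcal B}$ is a fit, with constants independent of $\mathcal B$.

**Step 2: deleting tests.** Fix $\mathcal B\ne\emptyset$, write $m=m_{\mathcal B}$, and define the seminorm
$$R(f)=\Big(C_1n\sum_{D\in\mathcal B}\rho_D(f)^2\Big)^{1/2}.$$
We claim that, uniformly in $\mathcal B$,
$$\mathbb E_{\Pi_{\mathcal B}}\exp\Big(\sum_{i\in\mathcal B}q_i(v_i)+R(f)^2\Big)\le e^{o(N)|\mathcal B|}.\tag{10}$$

The integrand is convex. By (F5), we may replace $f$ by $m+z$, with $z\sim\mu_{\mathcal B}$. As $q_i'$ is affine,
$$q_i(v_i)=q_i((m-f_0)(x_i))+\phi_iz(x_i)+\tfrac12\bar wz(x_i)^2.$$
The first terms sum to $\mathcal O(N\varepsilon|\mathcal B|)$. Also $R(m+z)^2\le2R(m)^2+2R(z)^2$, and $R(m)^2=o(N)|\mathcal B|$ because $m$ oscillates by $o(1)$ on each cell.

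The quadratic terms turn $\mu_{\mathcal B}$ into a multiple of the centered Gaussian law $\nu$ with precision $NQ_{\mathcal B}$. It therefore suffices to bound
$$\det(\mathrm{Id}+\bar wK_\nu)^{1/2}\ \Big(\mathbb E_\nu e^{2\sum_{i\in\mathcal B}\phi_iz(x_i)}\Big)^{1/2}\ \Big(\mathbb E_\nu e^{4R(z)^2}\Big)^{1/2},$$
where $K_\nu$ is the covariance matrix of $\nu$ at the tests in $\mathcal B$. By (4), the covariance of $\nu$ is at most twice that of the prior. We treat the three factors in turn.

- By Fischer's inequality, the determinant is at most the product of its diagonal blocks over cells. Split each block further into the polynomial subspace and its orthogonal complement. The first has bounded dimension and contributes at most $C\log t$ to the logarithm. The second contributes at most $\bar w$ times its trace, which is at most $Cn\,\mathbb E_\nu\rho_D^2\le C$ by (1). The first factor is thus at most $t^{C|\mathcal B|}$.
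- By (7), the variance of $\sum_{i\in\mathcal B}\phi_iz(x_i)$ under $\nu$ is at most $CN\varepsilon\log t\,|\mathcal B|$. The second factor is the exponential of this variance.
- By (4), $R$ is $32^{-1/2}$-Lipschitz in the Cameron–Martin norm of $\nu$. Hence $\nu(R>\mathbb E_\nu R+u)\le e^{-16u^2}$. Using (1), we get $\mathbb E_\nu e^{4R^2}\le2e^{8\mathbb E_\nu R^2}\le e^{C|\mathcal B|}$.

Since $N\ge t^a$ and $\varepsilon\le t^{-c}$, this proves (10).

**Step 3: excluding bad cells.** Call $D$ *bad* for $f$ if $\|f-f_0\|_D>\delta$. On the other cells, $\ell_i(v_i)=\tilde\ell_i(v_i)$. By (3) and (10), the unnormalized posterior mass of the event that the set of bad cells equals $\mathcal B\neq\emptyset$ is at most
$$e^{-c_1n|\mathcal B|}\,Z_{\mathcal B}\,\mathbb E_{\Pi_{\mathcal B}}\exp\Big(\sum_{i\in\mathcal B}q_i(v_i)+R(f)^2\Big)\le Z_\emptyset\,e^{-cN|\mathcal B|}.$$
The sum over all nonempty $\mathcal B$ is at most $Z_\emptyset((1+e^{-cN})^t-1)$. After decreasing $c$, this is at most $Z_\emptyset e^{-cN}$.

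By (9) and Lemma 4, the probability of having a bad cell is also at most $e^{-cN}$ under $\Pi_\emptyset$. The unnormalized densities of $\Pi$ and $\Pi_\emptyset$ agree when no cell is bad. Hence $\|\Pi-\Pi_\emptyset\|_{TV}\le e^{-cN}$, which proves (a).

Apply Lemma 5 to the prior and $\Pi$. Since $|\ell_i'|\le C$, it gives $\mathbb E_\Pi\|f\|_\infty^4\le t^C$. A maximal coupling and Cauchy–Schwarz now give
$$\mathcal W(\Pi,\Pi_\emptyset)\le e^{-cN}.\tag{11}$$
Together with (9) and Lemma 4, this proves (b).

**Step 4: the coupling.** Put $\check v_i=(\check f-f_0)(x_i)$. The weights $w_i=\ell_i''(\check v_i)$ are admissible, so $G[\check f]$ is well defined, with precision $NQ^w$. By Lemma 3, its covariance function satisfies
$$\Big\|\sum_i\Sigma(\cdot,x_i)y_i\Big\|_\infty\le C\max_i|y_i|.$$
The difference $V_i$ between $\tilde\ell_i$ and its quadratic expansion at $\check v_i$ satisfies $|V_i'|\le C(v_i-\check v_i)^2$. Lemma 5 and (9) give
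$$\mathcal W(\Pi_\emptyset,G[\check f])\le C\big(\mathbb E_{\Pi_\emptyset}\|f-\check f\|_\infty^4\big)^{1/2}\le C\big(\varepsilon^2+\|\check f-f_0\|_\infty^2\big).$$
With (11), this proves (c).

**Step 5: the mode.** Let $\Phi(f)=\frac N2\mathcal E(f)+\sum_i\ell_i(v_i)$, and let $\tilde\Phi$ use $\tilde\ell_i$ instead. By Lemma 2, $\tilde\Phi$ is strongly convex. Its minimizer $m$ is a fit, so $\|m-f_0\|_\infty\le C\varepsilon$. In particular, $m$ uniquely minimizes $\Phi$ among functions without bad cells.

If $m+z$ has bad set $\mathcal B\ne\emptyset$, then (3), (6) and $\tilde\ell_i''\ge\iota+\zeta_i$ give
$$\Phi(m+z)-\Phi(m)\ge(c_1n-o(N))|\mathcal B|+\frac N2Q_{\mathcal B}(z)-\sum_{i\in\mathcal B}\phi_iz(x_i)-2R(z)^2.$$
By (4), $2R(z)^2\le\frac N4Q_{\mathcal B}(z)$. By (7), the sum is at most $\frac N4Q_{\mathcal B}(z)+o(N)|\mathcal B|$. The right side is therefore positive, which proves (d). ∎

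### A.5 Proof of the convergence rates (Theorem 1 and Corollary 1)

Let $m$ be the mean of $G[f_0]$. It is a fit with weights $I_i+\zeta_i$. Let $\Sigma^I$ be the deterministic covariance function with precision $NQ^I$, and put
$$Y(x)=\sum_i\Sigma^I(x,x_i)\xi_i.$$
Since $\sum_iI_iz(x_i)^2\le NQ^I(z)$, we have
$$\operatorname{Cov}Y\preceq\Sigma^I,\qquad|\Sigma^I(x,x')|\le C/N.\tag{12}$$

For $u=m-f^\circ$, the equation for $m$ reads
$$Q^I(u-Y,z)=-\frac1N\sum_i\zeta_iu(x_i)z(x_i)-\langle\Lambda^2f^\circ,z\rangle+\frac1N\sum_i\mathcal O(h^\beta)z(x_i).$$
On each cell, the first term has dual norm $\mathcal O(\varepsilon^2)$, by (2), Lemma 4 and the algebra property. Lemma 3 and (F3) yield
$$\|m-f_0-Y\|_\infty\le C(h^\beta+\varepsilon^2).\tag{13}$$

The point-wise variance of $G[f_0]$ is at most $C/N$. By Theorem 2(c), on $\Omega$,
$$\mathbb E_\Pi(f(x)-f_0(x))^2\le C\big(Y(x)^2+N^{-1}+h^{2\beta}+\varepsilon^4\big).$$
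Take expectations, using (12) and $\varepsilon^4\le C(h^{2\beta}+N^{-1})$. The map $\sigma$ is Lipschitz, and outside $\Omega$ the error in probability is at most one. This gives the first bound of Theorem 1, with or without contexts. The second follows in the same way from Theorem 2(b).

For adaptation, note that the constants are uniform for $\beta$ in a compact subset of $(0,2\kappa)$. Let $h_*$ be the largest dyadic $h$ with $h^\beta\le e(h)$. It lies in $\mathcal H$ when $a$ is small. For $h\le h_*$, Theorem 2(b) gives $\|\hat f_h-f_0\|_\infty\le2Ce(h)$. If $C_*\ge4C$, then $\hat h\ge h_*$, and so
$$\|\hat f_{\hat h}-f_0\|_\infty\le(C_*+2C)e(h_*).$$
The posterior spread at $\hat h$ is at most $Ce(\hat h)\le Ce(h_*)$. Finally, $e(h_*)\asymp(\log t/t)^{\beta/(2\beta+d)}$. ∎

### A.6 Proof of coverage (Theorem 3)

We use two results from Chernozhukov et al. (2017, Proposition 2.1 and Lemma A.1). Consider a sum of $t$ independent centered vectors in $\mathbb R^p$ with entries bounded by $b$, and suppose that the coordinates of the sum have variances in $[c,C]$.

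- Its rectangle probabilities differ from those of the centered Gaussian vector with the same covariance by at most $C'(b^2\log^7(pt))^{1/6}$.
- The maximum absolute coordinate of that Gaussian vector lies in any given interval of length $u$ with probability at most $C'u\sqrt{\log(2p)}$ (Nazarov's inequality).

We first check that $\operatorname{Var}Y(x)\ge c/N$. Put $g=\Sigma^I(x,\cdot)$. Then $N\mathcal E(g)\le g(x)\le C/N$. Let $\psi$ be a bump of radius $K$ with $\psi(x)=1$. We have
$$1=N\mathcal E(g,\psi)+\sum_iI_ig(x_i)\psi(x_i),\qquad N|\mathcal E(g,\psi)|\le C\big(K^{d-2\kappa}+h^{2\kappa}K^d\big)^{1/2}.$$
For a large constant $K$, the sum is at least $1/2$. Only $\mathcal O(N)$ of its terms are nonzero, so Cauchy–Schwarz gives $\operatorname{Var}Y(x)=\sum_iI_ig(x_i)^2\ge c/N$.

The bound on $\hat R$ follows from Theorem 2(b) and Markov's inequality. Put $\eta=C(h^\beta+\varepsilon^2\log t)$, with $C$ large. By hypothesis, $\eta\sqrt{N\log t}\to0$.

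Let $Y'$ be a centered Gaussian field with the covariance of $Y$. By (2), $Q^{I+\zeta}\le(1+C\varepsilon)Q^I$. With (12), this shows that the covariance of $G[f_0]$ dominates $(1+C\varepsilon)^{-1}\operatorname{Cov}Y'$. Theorem 2(c), Markov's inequality and Anderson's inequality give, on $\Omega$,
$$1-\gamma\le\Pi\big(\|f-\hat f\|_{\mathcal Y}\le\hat R\big)\le\Pr\nolimits_{Y'}\big(\|Y'\|_{\mathcal Y}\le\hat R+\eta\big)+o(1),$$
where the $o(1)$ term is deterministic. Hence $\hat R\ge u_t-\eta$, for a deterministic $u_t$ with $\Pr(\|Y'\|_{\mathcal Y}\le u_t)\ge1-\gamma-o(1)$.

By (13) and Theorem 2(c), $\|\hat f-f_0\|_{\mathcal Y}\le\|Y\|_{\mathcal Y}+\eta$. The coverage is therefore at least
$$\Pr\big(\|Y\|_{\mathcal Y}\le u_t-2\eta\big)-t^{-2}.$$

For the weights $I_i$, Lemmas 2 and 3 do not use $\Omega$. They show, with Sobolev embedding, that $Y$ always has a bounded Hölder norm of some positive order. Its supremum over $\mathcal Y$ is thus within $\eta$ of its maximum over a fixed subset of at most $t^C$ points. Apply the two quoted results to $\sqrt N\,Y$ on this subset, with $b=CN^{-1/2}$. We obtain
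$$\Pr\big(\|Y\|_{\mathcal Y}\le u_t-2\eta\big)\ge\Pr\big(\|Y'\|_{\mathcal Y}\le u_t\big)-C\Big(\frac{\log^7t}N\Big)^{1/6}-C\eta\sqrt{N\log t}.$$
Both error terms tend to zero. ∎

### A.7 The cube

Identify functions on the cube with their even extensions to the torus of twice the side length. Reflect the tests, weights and sets of cells in the same way. The Neumann operator becomes the periodic operator, and each quadratic form is multiplied by $2^d$.

The proof of Lemma 1 concerns one cell at a time and is unchanged. Given its conclusions, Lemmas 2–4 are deterministic and apply to the reflected design. Solutions with even right-hand sides are even, by uniqueness. The Neumann field is a normalized sum of the $2^d$ reflections of a periodic field, so (F4) also holds. Sections A.4–A.6 now apply on the cube, using a symmetrized bump $\psi$ in Section A.6. ∎
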